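# Adaptive Simultaneous Confidence Intervals with Valid Shape Conclusions, without Self-Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive confidence bands cover the unknown function $f$ only under restrictions such as self-similarity. We prove that no such restriction is needed to conclude from a band that $f$ has a rise, a maximum, an inflection, or a given pattern of crossings of a level by its $q$-th derivative. We work in dimension one, away from the boundary, with Gaussian regression of known variance or with an almost everywhere continuous density of known upper bound. A wavelet band is widened at data-driven places. With probability at least $\gamma$, all conclusions of this kind are then true, up to a vanishing error in location. On a Hölder ball of unknown order $s$, not exceeding the regularity of the wavelet, the $L_p$ size of the band is at most of order $(\log n/n)^{\min\{s/(2s+1),\,(q+2+1/p)/(2q+5)\}}$. No band with valid conclusions has a better exponent. Validity therefore costs nothing in the order of the area, whereas for monotonicity the maximal diameter saturates at $s=3$.

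## 1 Introduction

A family of simultaneous confidence intervals $I(x)$, $x\in[A,B]$, or *band*, can be read in two ways:

- one reads off the values that $f(x)$ may take,
- or one notes a feature common to all the curves in the band, such as a rise, a maximum or a change of convexity, and attributes it to $f$.

Both readings are justified by the coverage property
$$\mathbb P_f\big(f(x)\in I(x),\ \forall x\in[A,B]\big)\ge\gamma. \tag{1}$$
On a known Hölder ball of order $s$, the optimal diameter has order $r_n(s)=(\log n/n)^{s/(2s+1)}$; see Hall and Titterington (1988). Tribouley (2004), who gives the second reading as a reason for wanting simultaneity, built wavelet bands which nearly adapt to $s$. She assumes that the wavelet coefficients of $f$ reveal its regularity. This assumption comes from Picard and Tribouley (2000) and is now called self-similarity. It was developed by Giné and Nickl (2010), Hoffmann and Nickl (2011), Bull (2012) and Patschkowski and Rohde (2019). For (1), some restriction of this type is unavoidable (Low, 1997; Bull, 2012), and the user has to supply the self-similarity constant (Armstrong, 2021).

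In this paper we ask whether the second reading needs the assumption. Call a band *faithful* if, for every $f$, with probability at least $\gamma$, the features common to all its curves are features of $f$. The features we consider are the patterns of crossings of a level by the $q$-th derivative. They are defined through divided differences, so $f$ need not be smooth. We obtain three results.

First, a wavelet band becomes faithful once an explicit margin is added near the zeros of the $(q+1)$-th derivative of its centre. The widened band still satisfies (1) under self-similarity.

Second, we determine the price. A faithful band can have $L_p$ size of order $r_n(s)$ if and only if
$$p\,(s-q-2)\le 2s+1, \tag{2}$$
which means $s\le q+2$ when $p=\infty$. Our band achieves this without knowing $s$ or $p$, for $s$ up to the regularity of the wavelet. It also attains the optimal exponent when (2) fails. Condition (2) always holds for $p\le2$. In contrast, a band which covers the cubic polynomials with maximal diameter $o(n^{-3/7})$ must report a false maximum, with high probability, for some smooth nondecreasing function. Tribouley allows the diameter to vary with $x$. For $s>q+2$, this freedom turns out to be necessary.

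Third, the simplest curve in the margin is an estimator with no more sign changes of the $q$-th derivative than $f$. It keeps the $L_2$ rates of wavelet thresholding on Besov balls of continuous functions.

Valid shape inference without smoothness assumptions has a long history. Donoho (1988) showed that the number of modes can be bounded from below but not from above. Multiscale tests locate rises and falls (Dümbgen and Spokoiny, 2001; Dümbgen and Walther, 2008), but they provide no band for $f$. Variation diminishing kernels create no features (Chaudhuri and Marron, 2000), but being positive they cannot exploit regularity above $2$. The closest work is that of Davies and Kovac (2001) and Davies, Kovac and Meise (2009), who minimize the number of extrema or of convexity changes over a multiscale confidence region. To our knowledge, the best accuracy compatible with such a guarantee was not known at higher regularity. Covering a simpler surrogate of $f$ is an idea of Genovese and Wasserman (2008). Donoho (1995) proved that soft thresholding gives a curve as smooth as $f$ in Besov norms, which does not control the number of oscillations.

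Our main tool is an approximation result, Proposition 2. It uses two ideas from shape preserving approximation: treating separately the regions where a derivative is large and small (DeVore, 1977), and matching moments by splines with free knots (Kopotun and Shadrin, 2003). Here the shape to be preserved is that of a second, arbitrarily irregular function, which is close to the approximated one only through its local averages.

Section 2 gives the models and definitions. Section 3 contains the construction and the theorems. Section 4 collects the tools, and the theorems are proved in Section 5.

## 2 Models and Assumptions

### 2.1 Models and Notation

In the regression model we observe
$$Y_i=f(i/n)+\sigma\epsilon_i,\qquad i=1,\dots,n,$$
where the $\epsilon_i$ are independent standard Gaussian variables, $\sigma$ is known, and $f:[0,1]\to\mathbb R$ is arbitrary. In the density model, $X_1,\dots,X_n$ are independent with a density $f$ on $[0,1]$, which is continuous almost everywhere and bounded by a known $M>1$.

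Fix $0<A<B<1$, an order $q\ge0$ and an integer $N\ge q+2$. Put $d=\min(A,1-B)/3$ and $\alpha=1-\gamma$. We assume $n\ge N/d$ and $1/n\le\alpha\le1/4$.

Let $\varphi,\psi$ be a compactly supported scaling function and orthonormal wavelet of class $C^N$, with at least $N$ vanishing moments (Daubechies, 1992). Write $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$, define $\varphi_{j,k}$ likewise, and put $\psi_{-1,k}=\varphi_{0,k}$. The letters $c,C$ denote positive constants which may change from line to line.

The *size* of a band is measured by
$$|I-f|(x)=\sup_{y\in I(x)}|y-f(x)|,$$
and $\|I-f\|_p$ is the norm of this function in $L_p[A,B]$. The diameter of $I(x)$ is at most $2|I-f|(x)$. It is at least $|I-f|(x)$ when $f(x)\in I(x)$.

### 2.2 Estimation of f

Let $\mathcal B_N$ be the centred cardinal B-spline of degree $N$. In the regression model, put
$$f^\circ(x)=\sum_{i=1}^nf(i/n)\,\mathcal B_N(nx-i),\qquad \hat\beta_{j,k}=\sum_{i=1}^nY_i\int\mathcal B_N(nx-i)\,\psi_{j,k}(x)\,dx .$$
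In the density model, put $f^\circ=f$. Let $\hat\beta_{j,k}=n^{-1}\sum_i\psi_{j,k}(X_i)$ if $2^j\le n/\log(n/\alpha)$, and $\hat\beta_{j,k}=0$ otherwise. In both models $\beta_{j,k}=\int f^\circ\psi_{j,k}$.

We use the hard threshold estimator of Donoho and Johnstone (1994),
$$\hat f=\sum_{j,k}\hat\beta_{j,k}\,1_{\{|\hat\beta_{j,k}|>2\lambda\}}\,\psi_{j,k},\qquad \lambda=T\sqrt{\frac{\log(n/\alpha)}n}.$$
The sum is finite. Let $\hat\jmath$ be the largest level $j\ge0$ of a retained wavelet supported in $[A,B]$, with $\hat\jmath=0$ if there is none.

### 2.3 Shape statements

Let $g[x_0,\dots,x_q]$ denote $q!$ times the divided difference of $g$ at $x_0<\dots<x_q$. For smooth $g$, it is an average of $g^{(q)}$.

A *word* is a finite alternating sequence of signs $(\varsigma_1,\dots,\varsigma_k)$. A function $g$ *shows* this word at level $z$ on an interval $J$ if there are points $x_0<\dots<x_m$ of $J$ and indices $i_1<\dots<i_k\le m-q$ such that
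$$\varsigma_l\,\big(g[x_{i_l},\dots,x_{i_l+q}]-z\big)>0,\qquad l=1,\dots,k.$$
A band *asserts* the word if every function lying in the band shows it. We write $S_q(g,J)$ for the supremum of the number of sign changes in the words shown by $g$ at level $0$ on $J$, with $S_q=0$ if there is no such word.

**Comments**

- For $q=1$ and $z=0$, the word $(+)$ is a rise, $(+,-)$ is a maximum, and $S_1$ counts the changes of monotonicity.
- For $q=2$ and $z=0$, words describe convexity and inflections.
- For $q=0$, the word $(+)$ says that $g$ exceeds $z$ somewhere in $J$.

### 2.4 Functional assumptions

These assumptions are not used for faithfulness.

- **Assumption $A_1(s,L)$**, for $0<s\le N$. On $[0,1]$, the derivatives of $f$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$. The last one is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.
- **Assumption $A_2(s,M_2,\rho,j_1)$.** For every $j\ge j_1$, some $\psi_{l,k}$ supported in $[A,B]$, with $j-\rho\le l\le j$, satisfies $|\int f\psi_{l,k}|\ge M_2\,2^{-j(s+1/2)}$.

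Assumption $A_2$ is a version of the assumption of Tribouley (2004), with a bounded gap $\rho$.

For an interval $W$, let $tW$ be the concentric interval $t$ times as long. Put $\bar h=\min(d,\lambda^{2/(2N+1)})$. An interval $W\subset[A-d,B+d]$ with $4N/n\le|W|\le\bar h$ is a *window of degree $k$* for $f$ if some polynomial $P$ of degree at most $k$ satisfies
$$\sup_{3W}|f-P|\le\lambda|W|^{-1/2}. \tag{3}$$
On a window, the bias of a polynomial fit is thus of at most the order of its stochastic error.

## 3 Construction of the confidence interval

### 3.1 Simultaneous confidence interval for the coefficients

**Proposition 1** *Let $T\ge C_0\sigma$ in the regression model and $T\ge C_0M$ in the density model, where $C_0$ depends only on $N$ and the wavelet. For every $f$, the event*
$$\Omega=\{|\hat\beta_{j,k}-\beta_{j,k}|\le\lambda\ \text{ for all }j,k\}$$
*has probability at least $\gamma$.*

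We fix such a $T$. Theorems 1 to 4 all hold on this one event.

### 3.2 Simultaneous confidence interval for the function f

Define a local bandwidth by
$$H(x)=\max\Big\{h\le\bar h:\ h^{q+5/2}\sup_{|y-x|\le h}|\hat f^{(q+2)}(y)|\le\lambda\Big\}, \tag{4}$$
and a margin by
$$m(x)=C_*\,\lambda H(x)^{-1/2}\ 1_{\{|\hat f^{(q+1)}(x)|\le C_*\lambda H(x)^{-q-3/2}\}}. \tag{5}$$
The constant $C_*$ is that of Proposition 2 below. It depends only on $q$ and the wavelet, and we have not tried to optimize it. For $\kappa\ge0$, let $I_\kappa(x)$ be the closed interval with centre $\hat f(x)$ and radius
$$\kappa\,\lambda\,2^{\hat\jmath/2}+m(x).$$
The first term is a radius of the type used by Tribouley (2004). For $J=[a,b]\subset[A,B]$, put
$$J^+=[\,a-H(a)-N/n,\ b+H(b)+N/n\,]\subset(0,1).$$

**Theorem 1** *Let $f$ be any function of either model, and let $\kappa\ge0$. On $\Omega$, for every $z\in\mathbb R$, the band $I_\kappa$ contains a function $g_z$ with the following property. For every $J=[a,b]\subset[A,B]$, each word shown by $g_z$ at level $z$ on $J$ is shown by $f$ at level $z$ on $J^+$.*

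*Hence, with probability at least $\gamma$, simultaneously for all levels, intervals and words, what the band asserts on $J$ is true of $f$ on $J^+$.*

**Theorem 2** *Fix $s_0>0$, $L$, $M_2$, $\rho$ and $j_1$. There are $\kappa_0$ and $n_0$ such that the following holds for $\kappa\ge\kappa_0$ and $n\ge n_0$. If $f$ satisfies $A_1(s,L)$ and $A_2(s,M_2,\rho,j_1)$ for some $s\in[s_0,N]$, then $f$ lies in $I_\kappa$ on $\Omega$. In particular, (1) holds.*

**Comments**

- Theorem 2 is of a known type. It shows that $I_\kappa$ is an adaptive confidence band in the usual sense. Theorem 1 remains true when $A_2$ fails or $\kappa$ is too small.
- The error in location is at most $\bar h+N/n$, which tends to zero.
- Several orders $q$ are handled at once, with the same $\gamma$, by taking the largest of their margins.

We now turn to the size of the band.

**Theorem 3** *Assume $A_1(s,L)$ with $0<s\le N$. For $n$ large enough, on $\Omega$, for all $1\le p\le\infty$,*
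$$\|I_\kappa-f\|_p\le C(1+\kappa)\Big(\frac{\log n}n\Big)^{\min\left\{\frac s{2s+1},\ \frac{q+2+1/p}{2q+5}\right\}}.$$
*The constant $C$ and the required size of $n$ depend on $f$ only through $s$ and $L$.*

**Theorem 4** *Let $f$ be bounded. On $\Omega$, every window $W\subset[A,B]$ of degree $N-1$ satisfies*
$$\int_W|I_0-f|^2\le C\lambda^2 .$$
*Every window $W\subset[A,B]$ of degree $q+1$ satisfies $\sup_W|I_0-f|\le C\lambda|W|^{-1/2}$. The constant depends on $f$ only through a bound on $\|f\|_\infty$.*

**Corollary 1** *Let $\hat g$ minimize $S_q(\cdot,[A,B])$ among the measurable functions lying in $I_0$. On $\Omega$, for every $f$,*
$$S_q(\hat g,[A,B])\le S_q(f,[0,1]).$$
*If $f$ lies in a ball of $B^s_{\pi,\infty}[0,1]$, with $1\le\pi<\infty$ and $1/\pi<s<N$, then on $\Omega$ we also have $\|\hat g-f\|_{L_2[A,B]}\le Cr_n(s)$ for $n$ large enough.*

For the converse, fix a level $z$ and a point $x_0\in(A,B)$. Let $f_0\in C^q[0,1]$ satisfy $f_0^{(q)}>z$ away from $x_0$, and
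$$f_0^{(q)}(x)=z+a_0(x-x_0)^2\quad\text{near }x_0,\qquad a_0>0 .$$
In the density model, let $f_0$ be a density with $0<f_0<M$. Let $Q$ be smooth, with $Q^{(q)}=1$ near $x_0$ and $\int_0^1Q=0$. We consider the family $f_\theta=f_0-a_0\theta^2Q$ for small $\theta>0$. Let $\mathcal S$ be the word $(+,-,+)$ at level $z$ on $[A,B]$.

**Theorem 5** *Let $I$ be any band and $1\le p\le\infty$. Put $\tau=(q+2+1/p)/(2q+5)$.*

*(a) Suppose that $I$ asserts $\mathcal S$ with probability at most $\alpha$ whenever $f\in C^q[0,1]$ and $f^{(q)}\ge z$ on $[0,1]$. Then there are $c>0$ and $\theta_n\to0$, not depending on $I$, such that for $n$ large enough*
$$\mathbb P_{f_{\theta_n}}\Big(\|I-f_{\theta_n}\|_p\ge c\Big(\frac{\log(1/\alpha)}n\Big)^{\tau}\Big)\ge1-\alpha^{1/4}.$$

*(b) Suppose that, for some $w_n=o(n^{-\tau})$, we have $\mathbb P_{f_\theta}(\|I-f_\theta\|_p\le w_n)\ge\gamma-o(1)$ uniformly in small $\theta$. Then there are functions $\tilde f_n$ with $\tilde f_n^{(q)}\ge z$ on $[0,1]$, and with $\tilde f_n-f_0$ bounded in $C^{q+2}$, under which $I$ asserts $\mathcal S$ with probability at least $\gamma-o(1)$.*

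**Comments**

- The midpoint of a band is an estimator, so the exponent $s/(2s+1)$ cannot be improved (Härdle, Kerkyacharian, Picard and Tsybakov, 1998; Tsybakov, 2009). The family $f_\theta$ can be taken in any given ball $A_1(s,L)$, with $L>1$ for densities. Since $\alpha^{1/4}<\gamma$, Theorems 3 and 5 give the optimal exponent and the criterion (2).
- When (2) fails, the two bounds agree up to constants for $\alpha=1/n$. For fixed $\alpha$ they differ by a power of $\log n$, a gap which we do not close.
- For $q=1$ and $z=0$, the $f_\theta$ may be cubic polynomials. For $p=\infty$ the barrier is then $n^{-3/7}$.
- Let $q+2<s\le N$. Add to a polynomial $f_0$ of degree $q+2$ a small multiple of $\sum_j2^{-j(s+1/2)}\psi_{j,k_j}$, with disjoint supports in $[A,B]$ away from $x_0$, and let $Q$ vanish on these supports. The whole family then satisfies $A_1$ and $A_2$ with suitable constants. By (b), a band that covers this self-similar class with maximal diameter $O(r_n(s))$ draws false shape conclusions outside it.

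## 4 Preliminaries

### 4.1 Local averages

**Lemma 1** *Suppose that all wavelet coefficients of $e\in L_2(\mathbb R)$ are at most $4\lambda$ in modulus. If $u\in C^1(\mathbb R)$ is supported in an interval of length $\ell\le1$, then $|\int eu|\le C\lambda\ell^{3/2}\|u'\|_\infty$.*

**Proof.** At a level with $2^{-j}\ge\ell$, the function $u$ has at most $C$ nonzero coefficients, each bounded by $C2^{j/2}\ell^2\|u'\|_\infty$. At a finer level it has at most $C2^j\ell$, each bounded by $C2^{-3j/2}\|u'\|_\infty$. Sum over $j$ and use Parseval's identity. ∎

**Lemma 2** *Let $f$ be bounded, and let $W$ be a window of degree $N-1$, with $P$ as in (3). On $\Omega$, no wavelet with $2^{-j}\le c|W|$ whose support meets $2W$ is retained, and*
$$\sup_{2W}|(\hat f-P)^{(i)}|\le C\lambda|W|^{-i-1/2},\qquad 0\le i\le N. \tag{6}$$
*The constants depend on $f$ only through a bound on $\|f\|_\infty$.*

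**Proof.** Put $\ell=|W|$. We first check that $|f^\circ-P|\le C\lambda\ell^{-1/2}$ on $\frac52W$. Only the regression model needs an argument. There $f^\circ(x)$ is a convex combination of values of $f$ within distance $N/n\le\ell/4$ of $x$. Moreover $\sup_{3W}|P'|\le C(\|f\|_\infty+\lambda\ell^{-1/2})/\ell$, and $(n\ell)^{-1}\le(n\ell)^{-1/2}\le C\lambda\ell^{-1/2}$. This gives the bound.

For $c$ small, the wavelets in the statement are supported in $\frac52W$. They are orthogonal to $P$, so $|\beta_{j,k}|\le C2^{-j/2}\lambda\ell^{-1/2}\le\lambda$, and they are not retained.

Let $j$ be the first level with $2^{-j}\le c\ell$. On $2W$,
$$\hat f-P=\sum_k\Big(\int(\hat f-P)\varphi_{j,k}\Big)\varphi_{j,k}.$$
On $\Omega$, all wavelet coefficients of $\hat f-f^\circ$ are at most $3\lambda$. By Lemma 1 and the bound on $f^\circ-P$, the relevant coefficients in this sum are at most $C\lambda$. Differentiating gives (6). ∎

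### 4.2 Signs and moments

For $q\ge1$ and a compactly supported measure $\nu$, write
$$\mathcal I\nu(x)=\frac1{(q-1)!}\int_{t\le x}(x-t)^{q-1}\,\nu(dt).$$
Functions are identified with densities. Let $\mathcal P$ be the space of polynomials of degree less than $q$.

**Lemma 3** *Let $q\ge1$, and let $w$ be continuous and supported in an interval $U$ of length $\ell$. There is a measure $\nu$ consisting of at most $q$ atoms, such that $\int P\,d\nu=\int Pw$ for all $P\in\mathcal P$. Each atom sits at a point where $w\ne0$ and has the sign of $w$ there. If $|\int Pw|\le K\sup_U|P|$ on $\mathcal P$, then $|\mathcal I\nu|\le CK\ell^{q-1}$ on $U$.*

**Proof.** The vector $\int(1,t,\dots,t^{q-1})w(t)\,dt$ belongs to the convex cone generated by the values of the integrand. Carathéodory's theorem for cones gives $\nu$.

Fix $x\in U$, and let $P_x\in\mathcal P$ be the interpolant of least degree of $t\mapsto(x-t)^{q-1}1_{\{t\le x\}}$ at the atoms. The divided differences of this function of order $i\le q-1$ are bounded by $C\ell^{q-1-i}$ on $U$, wherever the nodes lie. Newton's formula gives $\sup_U|P_x|\le C\ell^{q-1}$. Finally $(q-1)!\,\mathcal I\nu(x)=\int P_xw$. ∎

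Suppose an interval splits into finitely many consecutive intervals, possibly single points, on each of which a measure $\nu$ has constant sign. Delete those where $\nu=0$ and merge equal neighbouring signs. We call the result *the word of $\nu$* on the interval. A continuous function *takes* a word on an interval if it takes these strict signs at increasing points of the interval.

**Lemma 4** *(a) Suppose that $g^{(q)}$ is a measure $\nu$ as above on $J$, where $g$ is right continuous if $q=1$ and continuous otherwise. Every word shown by $g$ at level $0$ on $J$ is a subsequence of the word of $\nu$.*

*(b) Every word taken on $J$ by a linear combination of consecutive B-splines is a subsequence of the signs of the coefficients of those B-splines which do not vanish on $J$.*

**Proof.** We use two classical facts. B-spline collocation matrices are totally nonnegative (de Boor, 1976). If $D$ is totally nonnegative, then $Dy$ has no more strict sign changes than $y$, and if the numbers are equal and $Dy\ne0$, the first nonzero signs agree (Pinkus, 2010, Chapter 3). So every word in the signs of $Dy$ is a subsequence of the signs of $y$. This proves (b).

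Part (a) is immediate for $q=0$. For $q\ge1$ we have $g[x_i,\dots,x_{i+q}]=\int b_i\,d\nu$, where $b_i$ is the B-spline of integral one with these knots. Let $U_l$ be the intervals of constant sign. The matrix $(\int_{U_l}b_i\,d|\nu|)_{i,l}$ is totally nonnegative, by multilinearity of determinants. Apply it to the vector of signs of $\nu$. ∎

### 4.3 Approximation with the shape of another function

**Proposition 2** *There is a constant $C_*$, depending only on $q$ and the wavelet, with the following property. Let $F\in C^{q+2}(\mathbb R)$ have $F^{(q+2)}$ bounded, and define $H$ and $m$ by (4) and (5) with $F$ in place of $\hat f$. Let $e\in C^q(\mathbb R)$ have compact support, and wavelet coefficients at most $4\lambda$ in modulus. Then there is a function $g$, with $g^{(q)}=\nu$ as in Lemma 4(a) on bounded intervals, such that:*

*(i) $|g-F|\le m$ everywhere;*

*(ii) for all $a\le b$, the word of $\nu$ on $[a,b]$ is taken by $(F+e)^{(q)}$ on $[a-H(a),\,b+H(b)]$.*

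**Proof.** Put
$$\eta=F^{(q)},\qquad \mu=\eta+e^{(q)},\qquad v=\lambda H^{-q-1/2}.$$
Where $\eta$ is large, or crosses zero steeply, we shall take $\nu$ close to $\eta$. Elsewhere $\nu$ will consist of atoms carrying the signs of $\mu$.

The function $H$ is bounded away from zero. It is $1$-Lipschitz, because if $h$ is admissible in (4) at $x$, then $h-|x-x'|$, when positive, is admissible at $x'$. By definition,
$$|\eta''|\le v(y)/H(y)^2\quad\text{on }[y-H(y),\,y+H(y)]. \tag{7}$$

*Step 1: the grid.* Let $G=2q+2$, $G'=2G+1$ and $\delta=1/(15G')$. Choose nodes $(t_k)_{k\in\mathbb Z}$ with $t_{k+1}=t_k+\delta H(t_k)$, and call $\Delta_k=[t_k,t_{k+1})$ a *cell*. Any $5G'$ consecutive cells have total length at most $H(x)/2$, for each $x$ in their union. Across them, $H$ and $v$ vary by bounded factors.

Fix a nondecreasing $C^\infty$ function $\omega$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
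$$\chi_k(t)=\omega\Big(\frac{t-t_{k-1}}{|\Delta_{k-1}|}\Big)-\omega\Big(\frac{t-t_k}{|\Delta_k|}\Big).$$
This is a partition of unity. The function $\chi_k$ vanishes outside $(t_{k-1},t_{k+1})$, and $|\chi_k^{(i)}|\le CH^{-i}$ for $i\le q+1$.

Let $\Theta$ be the sum of any subfamily of the $\chi_k$, to be chosen in Step 3, and put $e_1=\Theta e$. Integration by parts and Lemma 1 give
$$\Big|\int\chi_kP\,e_1^{(q)}\Big|\le C\,v(t_k)H(t_k)\sup_{[t_{k-1},t_{k+1}]}|P|,\qquad P\in\mathcal P. \tag{8}$$
Define $P_k\in\mathcal P$ by $\int\chi_kP_kP=\int\chi_ke_1^{(q)}P$ for all $P\in\mathcal P$, with $P_k=0$ if $q=0$. Put $E=\sum_k\chi_kP_k$. Take $P=P_k$ in (8) and use the equivalence of norms on $\mathcal P$ after rescaling. We obtain a constant $C_1$, independent of $\Theta$, such that
$$|P_k|\le C_1v\ \text{ on }[t_{k-1},t_{k+1}],\qquad |E|\le C_1v,\qquad H|E'|\le C_1v. \tag{9}$$

Call a cell *strong* if $|\eta|>C_1v$ throughout it. Integrate $e^{(q)}$ against a nonnegative smooth bump scaled to the cell, and apply Lemma 1. After increasing $C_1$, we get:
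$$\text{in a strong cell, }\mu\text{ takes the sign of }\eta\text{ at some point.} \tag{10}$$

*Step 2: gates.* A *gate* is a block of $G$ consecutive strong cells. Call a cell *firm* if $|\eta|+H|\eta'|\ge C_2v$ throughout it. By (7), we can fix $C_2$ so large that the following holds. If $y$ lies in a firm cell and $|\eta(y)|\le C_1v(y)$, then for $|x-y|\le H(y)/2$,
$$H(x)|\eta'(x)|>C_1v(x),\qquad\text{and}\qquad|\eta(x)|>C_1v(x)\ \text{ if also }|x-y|\ge\delta H(y)/2. \tag{11}$$
It follows that any $G'$ consecutive firm cells contain a gate. Indeed, if the first $G$ cells are not a gate, one of them contains such a point $y$. Skip the next cell. By (11), the following $G$ cells form a gate.

*Step 3: construction of $g$.* Consider each maximal run of at least $2G'$ firm cells. At each finite end of the run, choose a gate among the $G'$ cells closest to that end. Number its cells $1,\dots,G$, going inwards, and let $\varsigma$ be the sign of $\eta$ on it. We choose a *junction* cell in the gate:

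- if $\varsigma\mu\ge0$ throughout one of the cells $1,\dots,G-1$, that cell is the junction (first kind);
- otherwise cell $1$ is the junction (second kind).

Call an index $k$ *smooth* if $t_k$ belongs to such a run and lies on the inner side of its junctions. Call it *atomic* otherwise. The cell $\Delta_k$ carries the two indices $k$ and $k+1$, and exactly the junctions carry one index of each type. Every atomic node is within $G'$ cells of a cell which is not firm.

Let $\Theta$ be the sum of the $\chi_l$ such that $l$ is atomic or adjacent to an atomic index. Put $\mu_1=\eta+e_1^{(q)}$. For atomic $k$ we have $\chi_k\mu_1=\chi_k\mu$.

For atomic $k$, let $\nu_k$ be given by Lemma 3 with $w=\chi_k\mu$, and let $\nu_k=0$ if $q=0$. For smooth $k$, let $\nu_k=\chi_k(\eta+P_k)$. Put $\nu=\sum_k\nu_k$. If $q=0$, take $g=\nu$. If $q\ge1$, take
$$g=F+e_1+\sum_k\mathcal I(\nu_k-\chi_k\mu_1).$$
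Each $\nu_k-\chi_k\mu_1$ annihilates $\mathcal P$, so the $k$-th term vanishes outside $(t_{k-1},t_{k+1})$. In all cases $g^{(q)}=\nu$.

*Step 4: proof of (i).* Let $x\in\Delta_k$. If none of the indices $k-2,\dots,k+3$ is atomic, then $\Theta=0$ on $[t_{k-1},t_{k+2}]$, and $g(x)=F(x)$.

Otherwise, $[t_{k-1},t_{k+2}]$ lies within $H(y)/2$ of a point $y$ with $|\eta(y)|+H(y)|\eta'(y)|<C_2v(y)$. By (7),
$$|\eta|+H|\eta'|\le Cv\quad\text{on }[t_{k-1},t_{k+2}]. \tag{12}$$
So the indicator in (5) equals one at $x$, provided $C_*$ is large. It remains to show that $|g(x)-F(x)|\le C\lambda H(x)^{-1/2}$.

For $q=0$ this follows from (12), since $|g-F|\le|\eta|$. For $q\ge1$, use $e_1=\mathcal Ie_1^{(q)}$ and put $\bar\chi=\sum_{l<k}\chi_l$. Then
$$g(x)-F(x)=\int\bar\chi(t)\frac{(x-t)^{q-1}}{(q-1)!}\,e_1^{(q)}(t)\,dt+\sum_{l=k}^{k+1}\mathcal I(\nu_l-\chi_l\eta)(x).$$
After $q$ integrations by parts, the integral becomes $\int eu$, where $u$ is supported in $[t_{k-1},t_k]$ and $|u'|\le CH^{-2}$. By Lemma 1 it is at most $C\lambda H^{-1/2}$.

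Each of the other two terms is at most $CvH^q=C\lambda H^{-1/2}$. For smooth $l$, this follows from (9). For atomic $l$, the term $\mathcal I(\chi_l\eta)$ is bounded by (12), and $\mathcal I\nu_l$ is bounded by Lemma 3, with $K=CvH$ given by (8) and (12).

*Step 5: proof of (ii).* We cut the line into consecutive pieces, each meeting at most $2G'+1$ cells, such that on each piece $\mu$ takes the word of $\nu$. This property passes to unions of consecutive pieces. The pieces meeting $[a,b]$ lie in $[a-H(a),b+H(b)]$, so (ii) will follow. There are four cases.

1. *A cell with two atomic indices.* Here $\nu$ consists of atoms which have the sign of $\mu$ at their positions.

2. *A junction of the first kind.* The atoms have sign $\varsigma$, and so has the density, by (9). By (10), $\mu$ takes this sign.

3. *The cells $1,\dots,G-1$ of a gate whose junction is of the second kind.* Here $\nu$ is a density of sign $\varsigma$ plus at most $q$ atoms, so its word has length at most $2q+1=G-1$. By (10) and the definition of the second kind, $\mu$ takes both signs in each of these $G-1$ cells. It therefore takes every word of length at most $G-1$.

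4. *The remaining inner part $U$ of a run.* Each finite end of $U$ is a strong cell, and $\nu$ has the density $\eta+E$ on $U$. At a zero $y$ of this density we have $|\eta(y)|\le C_1v(y)$. By (9) and (11), the density is strictly monotone within distance $H(y)/2$ of $y$. Hence at least $G'$ whole cells separate any two zeros. By Step 2, every block of $G'$ cells in $U$ contains a strong cell. So every maximal interval of constant sign in $U$ contains one. Cut each such interval into pieces which contain exactly one strong cell. Each piece meets at most $2G'+1$ cells. On it, $\nu$ has the sign that $\eta$ has in the strong cell, and $\mu$ takes this sign by (10). ∎

## 5 Proofs

### 5.1 Proof of Proposition 1

*Regression case.* The integer translates of $\mathcal B_N$ are nonnegative, have integral one, and sum to one. By the Cauchy–Schwarz inequality, the centred Gaussian variable $\hat\beta_{j,k}-\beta_{j,k}$ has variance at most $\sigma^2/n$. If $j\ge0$ and $2^j\ge n\|\psi\|_1^2$, it is bounded by $\sigma n^{-1/2}\max_i|\epsilon_i|$. At most $Cn$ of the remaining variables are nonzero. A union bound gives
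$$\mathbb P(\Omega^c)\le Cn\,(n/\alpha)^{-T^2/(2\sigma^2)}\le\alpha .$$

*Density case.* If $2^j>n/\log(n/\alpha)$, then $|\beta_{j,k}|\le CM2^{-j/2}\le\lambda$. For the at most $Cn$ other relevant indices, $\psi_{j,k}(X_1)$ has variance at most $M$ and is bounded by $C\sqrt{n/\log(n/\alpha)}$. Bernstein's inequality and a union bound complete the proof. ∎

### 5.2 Proof of Theorem 1

Consider first the regression model. On $\Omega$, the coefficients of $e=f^\circ-\hat f$ are at most $3\lambda$. Apply Proposition 2 to $e$ and $F(x)=\hat f(x)-zx^q/q!$, which has the same $H$ and $m$ as $\hat f$. By (i), the function $g_z(x)=g(x)+zx^q/q!$ lies in $I_\kappa$.

Take a word shown by $g_z$ at level $z$ on $[a,b]$. By Lemma 4(a) and (ii), it is taken by $(f^\circ)^{(q)}-z$ on $[a-H(a),b+H(b)]$. On that interval,
$$(f^\circ)^{(q)}(x)-z=\sum_i\Big(f\Big[\frac in,\dots,\frac{i+q}n\Big]-z\Big)\,\mathcal B_{N-q}\Big(nx-i-\frac q2\Big),$$
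and only design points within $N/n$ of $x$ are involved. By Lemma 4(b), $f$ shows the word at level $z$ on $J^+$.

In the density model, replace $f^\circ$ in this argument by $\sum_{i=1}^{n'}f(i/n')\mathcal B_N(n'x-i)$, with $n'\ge n$. Since $f$ is bounded and continuous almost everywhere, this spline is within $\lambda$ of $f$ in $L_2$ for $n'$ large. The coefficients of $e$ are then at most $4\lambda$, and the argument applies. ∎

### 5.3 Proof of Theorem 2

Assume $A_1(s,L)$, and put $h_s=(\lambda/(2^NL+1))^{2/(2s+1)}$. For $n$ large, every subinterval of $[A-d,B+d]$ of length $h_s$ is a window of degree $\lceil s\rceil-1$. In (3) we may take the Taylor polynomial of $f$ at any point of the window. Lemma 2 then gives, on $\Omega$,
$$\sup_{[A,B]}|\hat f-f|+\lambda2^{\hat\jmath/2}\le C\lambda^{2s/(2s+1)}, \tag{13}$$
uniformly in $s\in[s_0,N]$.

Let $j$ be the largest level with $M_22^{-j(s+1/2)}>4\lambda$, so that $2^j\ge c\lambda^{-2/(2s+1)}$. Let $\psi_{l,k}$ be given by $A_2$. For $n$ large,
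$$\Big|\int(f-f^\circ)\psi_{l,k}\Big|\le C2^{-l/2}n^{-\min(s,1)}\le\lambda .$$
Hence $|\hat\beta_{l,k}|>2\lambda$ on $\Omega$, and $\hat\jmath\ge j-\rho$. The radius of the band is therefore at least $c\kappa2^{-\rho/2}\lambda^{2s/(2s+1)}$. For $\kappa$ large, this exceeds the bound (13). ∎

### 5.4 Proof of Theorem 3

By (13), it suffices to bound $\|m\|_p$. Put $r=q+2$.

If $s\le r$, the Taylor polynomials have degree less than $r$, and (6) gives $|\hat f^{(r)}|\le C\lambda h_s^{-r-1/2}$ on $[A-d,B+d]$. Thus $H\ge ch_s$ and $m\le C\lambda^{2s/(2s+1)}$ on $[A,B]$, as required.

Now let $\zeta=s-r>0$. Since $A_1(r,L)$ also holds,
$$\|m\|_\infty\le C\lambda^{2r/(2r+1)}. \tag{14}$$
We shall prove that, for $p_0=(2s+1)/\zeta$,
$$\|m\|_{p_0}\le C\lambda^{2s/(2s+1)}. \tag{15}$$
This settles the case $p\le p_0$. For $p>p_0$, the inequality $\|m\|_p^p\le\|m\|_{p_0}^{p_0}\|m\|_\infty^{p-p_0}$ then gives $\|m\|_p\le C\lambda^{2(r+1/p)/(2r+1)}$, which completes the proof.

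*Regularity of $u=\hat f^{(r)}$.* By (6), on $[A-d,B+d]$,
$$|\hat f^{(i)}-f^{(i)}|\le Ch_s^{s-i}\quad(i<s),\qquad |\hat f^{(\lceil s\rceil)}|\le Ch_s^{s-\lceil s\rceil}.$$
Use the first bound for increments larger than $h_s$, and the second for smaller ones. It follows that $u$ has bounded Hölder norm of order $\zeta$ on this interval.

*A decomposition.* Call a dyadic subinterval $V$ of $[A-d,B+d]$ *regular* if, for some integer $0\le i<\zeta$,
$$\inf_V|u^{(i)}|\ge\tfrac12\sup_V|u^{(i)}|>0 .$$
If $V$ is not regular, then for each such $i$, $\sup_V|u^{(i)}|$ is at most twice the oscillation of $u^{(i)}$ on $V$. Descending induction on $i$ gives
$$\sup_V|u|\le C|V|^\zeta. \tag{16}$$
The maximal regular intervals have disjoint interiors and cover $\{u\ne0\}$. They satisfy (16) too, because each of them has a nonregular parent or is the whole interval.

Let $V$ be regular and $\Lambda>0$. The set $V\cap\{|u|\ge\Lambda\}$ is covered by at most $2N+1$ intervals on which $|u|\ge\Lambda/2$. This is clear if $i=0$, and follows from Rolle's theorem if $i\ge1$.

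*Counting.* The points where $H=\bar h$ contribute at most $C\lambda\bar h^{-1/2}\le C\lambda^{2s/(2s+1)}$ to (15). For $h$ a power of two, put $\Lambda_h=\lambda(2h)^{-r-1/2}$. Consider $x\in[A,B]$ with $m(x)>0$, $H(x)<\bar h$ and $h\le H(x)<2h$. Equality holds in (4) at $x$. Together with (5), this gives a point $y$ with
$$|y-x|\le2h,\qquad |u(y)|\ge\Lambda_h,\qquad|\hat f^{(r-1)}(y)|\le Ch\Lambda_h .$$
The point $y$ lies in a maximal regular interval $V$, and $\Lambda_h\le C|V|^\zeta$ by (16).

On an interval where $|u|\ge\Lambda_h/2$, the set $\{|\hat f^{(r-1)}|\le Ch\Lambda_h\}$ is an interval of length at most $Ch$. So the points $x$ associated with a given pair $(V,h)$ lie in a set of measure at most $Ch$. Since $1-p_0/2=-(r+1/2)/\zeta$, their contribution to $\int m^{p_0}$ is at most
$$C\lambda^{p_0}h^{1-p_0/2}\le C\lambda^{p_0-1/\zeta}\Lambda_h^{1/\zeta}.$$
The sum over $h$ is geometric, and is at most $C\lambda^{p_0-1/\zeta}|V|$. Sum over $V$, and note that $p_0-1/\zeta=2sp_0/(2s+1)$. This proves (15). ∎

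### 5.5 Proof of Theorem 4 and Corollary 1

Put $\ell=|W|$. By (3) and (6), $|\hat f-f|\le C\lambda\ell^{-1/2}$ on $W$.Let $R=P^{(q+1)}$ and $\Lambda(x)=\sup_{|y-x|\le H(x)}|R'(y)|$. Fix a small $\varepsilon>0$. If $x\in W$ and $H(x)\le\varepsilon\ell$, equality holds in (4), and (6) gives
$$\tfrac12\lambda H(x)^{-q-5/2}\le\Lambda(x)\le2\lambda H(x)^{-q-5/2}. \tag{17}$$
For a window of degree $q+1$ we have $R'=0$, so there is no such $x$. This proves the second assertion.

For the first assertion, the points with $H(x)>\varepsilon\ell$ contribute at most $C\lambda^2$ to $\int_Wm^2$. Let $x\in W$ satisfy $H(x)\le\varepsilon\ell$ and $m(x)>0$. By (5), (6) and (17),
$$|R(x)|\le CH(x)\Lambda(x).$$
Suppose all complex roots of $R$ were at distance at least $KH(x)$ from $x$, with $K\ge2$. Factoring $R$ would give $\Lambda(x)\le C|R(x)|/(KH(x))$, which is impossible for a large constant $K$. So we can attach $x$ to a root within distance $KH(x)$.

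Let $x,x'$ be attached to the same root, with $H(x')\le H(x)$. Then $|x-x'|\le2KH(x)$. Since $R'$ is a polynomial of bounded degree, $\Lambda(x')\le C\Lambda(x)$, and (17) gives $H(x')\ge cH(x)$. The points attached to one root therefore lie in an interval whose length is at most $C$ times the infimum of $H$ over these points. They contribute at most $C\lambda^2$ to $\int m^2$. There are fewer than $N$ roots, so Theorem 4 follows.

The first part of Corollary 1 follows by comparing $\hat g$ with the function $g_0$ of Theorem 1. For the second part we use adaptive bisection, as in Birman and Solomyak (1967). Let $o(W)$ be the uniform distance on $3W$ from $f$ to the polynomials of degree less than $N$. For $1/\pi<s<N$, the description of Besov spaces by oscillations (Triebel, 1992, Section 3.5) gives
$$\sum_Wo(W)^\pi\le C\ell^{s\pi-1}$$
for any partition of $[A,B]$ into intervals of equal length $\ell\le d$.

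Start from such a partition with $\ell\in[\bar h/2,\bar h]$, and repeatedly bisect the intervals with $o(W)>\lambda|W|^{-1/2}$. The number of intervals of length $\ell$ which are bisected is at most
$$\min\big(\ell^{-1},\ C\lambda^{-\pi}\ell^{(s+1/2)\pi-1}\big).$$
Since $s>1/\pi$, this is less than one for $\ell\le8N/n$ and $n$ large. Summing over the dyadic lengths, we obtain a partition of $[A,B]$ into at most $C\lambda^{-2/(2s+1)}$ windows of degree $N-1$. Theorem 4 gives $\|I_0-f\|_2^2\le C\lambda^{4s/(2s+1)}$. ∎

### 5.6 Proof of Theorem 5

Near $x_0$ we have $f_\theta^{(q)}(x)-z=a_0\big((x-x_0)^2-\theta^2\big)$. Away from $x_0$, this function is positive for small $\theta$.

*An accurate band asserts $\mathcal S$.* Consider the three intervals of length $\theta$ centred at $x_0-2\theta$, $x_0$ and $x_0+2\theta$. On them, $f_\theta^{(q)}-z$ has signs $+,-,+$, and modulus at least $3a_0\theta^2/4$.

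By averaging and Hölder's inequality, each of these intervals contains $q+1$ points, equally spaced with step $\theta/(q+1)$, at which the values of $|I-f_\theta|$ add up to at most $(q+1)\theta^{-1/p}\|I-f_\theta\|_p$. At these points, the divided difference of any function in the band differs from that of $f_\theta$ by at most $C\theta^{-q-1/p}\|I-f_\theta\|_p$. Hence, for a small $c_1>0$, the band asserts $\mathcal S$ on the event
$$\mathcal E_\theta=\{\|I-f_\theta\|_p\le c_1\theta^{q+2+1/p}\}.$$

*A close function without the feature.* Let $w_0\ge0$ be smooth and compactly supported, with $w_0\ge1$ on $[-1,1]$. For $K\ge2$, the moments $\int(t/K)^iw_0(t)\,dt$, $0\le i\le q$, are bounded. By rescaling, they are matched by a smooth $w_1$ supported in $[K,2K]$ with $\|w_1\|_\infty\le C/K$. Fix $K$ so large that
$$t^2-1+w_0(t)-w_1(t)\ge0\qquad\text{for all }t .$$
Because the moments agree, $w_0-w_1=u^{(q)}$ for a compactly supported $u$ with integral zero. Put
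$$\tilde f_\theta(x)=f_\theta(x)+a_0\theta^{q+2}\,u\big((x-x_0)/\theta\big).$$
For small $\theta$, this function belongs to the model and satisfies $\tilde f_\theta^{(q)}\ge z$ on $[0,1]$. Moreover $\tilde f_\theta-f_0$ is bounded in $C^{q+2}$.

*Comparison of the two laws.* Let $Z=d\mathbb P_{f_\theta}/d\mathbb P_{\tilde f_\theta}$. Its second moment under $\tilde f_\theta$ equals
$$\exp\Big(\sigma^{-2}\sum_i(f_\theta-\tilde f_\theta)^2(i/n)\Big)\qquad\text{or}\qquad\Big(1+\int\frac{(f_\theta-\tilde f_\theta)^2}{\tilde f_\theta}\Big)^n,$$
according to the model. For $\theta\ge1/n$, both are at most $\exp(C_3n\theta^{2q+5})$.

For (a), choose $\theta$ with $C_3n\theta^{2q+5}=\frac12\log(1/\alpha)$. By hypothesis $\mathbb P_{\tilde f_\theta}(\mathcal E_\theta)\le\alpha$. The Cauchy–Schwarz inequality then gives $\mathbb P_{f_\theta}(\mathcal E_\theta)\le\alpha^{1/4}$.

For (b), choose $\theta\ge1/n$ with $n\theta^{2q+5}\to0$ and $c_1\theta^{q+2+1/p}\ge w_n$. Then $\mathbb P_{f_\theta}(\mathcal E_\theta)\ge\gamma-o(1)$. The total variation distance between the two laws tends to zero, so the same bound holds under $\tilde f_\theta$. ∎
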